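# How Much Does It Cost to Distrust Q-Value Advice?

Claude

*Autonomous unpublished manuscript*

## Abstract

Golowich and Moitra showed that predictions of the optimal $Q$-function can reduce regret in tabular Markov decision processes. Suppose there are $S$ states, $A$ actions and $K$ episodes, and regret must stay below $R$ for arbitrary predictions. Their bound then contains a term $SAK/R$, even when the predictions identify every optimal action and value. We determine how far this price of robustness can be lowered, up to logarithms and polynomial factors in the horizon $H$. If an adaptive adversary chooses the initial states, it cannot be lowered at all. If the initial state is fixed and $S\ge A^{H+1}$, the optimal price is
$$\frac{SA^{\alpha_H}K}{R},\qquad \alpha_H=\frac{2^{H-2}-1}{2^{H-1}-1}.$$
The exponents for $H=2,3,4,5,\dots$ are $0,\frac13,\frac37,\frac7{15},\dots$, and tend to $\frac12$. The lower bound places a hard testing problem behind a sequence of increasingly expensive locks. A polynomial-time algorithm based on random spot checks matches it, and keeps the optimal dependence on the number of misleading predictions.

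## 1 Introduction

An algorithm that takes advice should do well when the advice is good and remain safe when it is bad. For online problems such as ski rental, the best tradeoff between these goals is known [PSK18, WZ20]. Golowich and Moitra [GM22] brought the question to reinforcement learning, where the advice is a predicted $Q$-function, perhaps computed in a simulator. Their algorithm protects itself by learning the whole environment to moderate accuracy before relying on the advice.

One might hope to check advice more cheaply than this, by testing a random sample of its claims. In a Markov decision process (MDP), however, the learner must travel to a state before testing it. Travel incurs regret, and so does finding out which routes are cheap. This paper works out the resulting cost.

### 1.1 Model overview

The learner plays $K$ episodes in an unknown MDP with $H$ layers of $S$ states and $A$ actions. It is given predictions $\widetilde Q(x,a)\in[0,H]$ of the optimal action values.

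**Definition 1.1 (Distillation and fooling set [GM22]).** The predictions are a *distillation* if some optimal policy $\pi^\star$ satisfies $\widetilde Q(x,\pi^\star(x))\ge V^\star(x)$ for all $x$. Their *fooling set* is
$$\mathcal F=\{(x,a):\ \widetilde Q(x,a)>V^\star(x),\ \text{ or }\ a\ne\pi^\star(x)\text{ and }\widetilde Q(x,a)\ge V^\star(x)\}.$$

An algorithm is *$R$-robust* if its regret is at most $R$ for every MDP and all predictions. Let $\mathcal C(R,m)$ be the smallest worst-case regret that an $R$-robust algorithm can have on distillations with $|\mathcal F|\le m$. Throughout, $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide polynomials in $H$ and $\log(SAHK)$.

Theorem 1.2 of [GM22] has a parameter $\lambda$. It gives regret $\widetilde O(\sqrt{SAK/\lambda})$ for arbitrary predictions and $\widetilde O(\sqrt{\lambda SAK}+\sqrt{|\mathcal F|K})$ for distillations. At robustness $R$, the second bound becomes
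$$\widetilde O\big(\sqrt{|\mathcal F|K}+SAK/R\big).\tag{1}$$
We ask: *is the factor $SA$ necessary?*

### 1.2 Overview of results

In [GM22] an adversary picks the initial states. If it may react to the learner, then (1) is optimal.

**Theorem 1.1 (Informal version of Theorem 3.2).** With adaptively chosen initial states, $\mathcal C(R,0)=\widetilde\Omega(SAK/R)$ for every $H\ge1$.

Our main result shows that a fixed initial state changes the answer.

**Theorem 1.2 (Informal version of Corollary 3.4).** With a fixed initial state, $H\ge2$ and $S\ge A^{H+1}$,
$$\mathcal C(R,m)=\widetilde\Theta\Big(\sqrt{mK}+\frac{SA^{\alpha_H}K}{R}\Big),\qquad\alpha_H=\frac{2^{H-2}-1}{2^{H-1}-1}.$$

The condition on $S$ is used only to bound a coverability parameter. At any horizon, the same rate holds on MDPs for which that parameter is small.

For example, demand minimax robustness, $R=\widetilde\Theta(\sqrt{SAK})$. Then (1) gives no benefit from advice. For large $K$, Theorem 1.2 gives regret $\widetilde O(\sqrt{mK}+\sqrt{SK})$, with no polynomial dependence on $A$.

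### 1.3 Warm up: horizon three

Here is a heuristic derivation of $\alpha_3=1/3$. A robust learner must notice if the advice misses an improvement of size $\epsilon\approx R/K$. Suppose many states in the last layer might hide such an improvement. Testing one random action at each state would expose this, using about $S/\epsilon^2$ visits.

Now suppose that entering the middle layer costs $\epsilon$ and leads to a random state. Each middle state has $A$ doors to the last layer. One unknown door, its *key*, costs $\epsilon$. The others cost $\rho\epsilon$. The learner has two options.

- It can use arbitrary doors, at total cost $\rho S/\epsilon$.
- It can find the keys of a fraction $f$ of the states, at cost $fSA/(\rho\epsilon)$, and abandon episodes that land elsewhere. Its entries into the middle layer then cost $S/(f\epsilon)$. The best $f$ gives a total of $(S/\epsilon)\sqrt{A/\rho}$.

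The two costs agree at $\rho=A^{1/3}$. A further locked layer is more expensive to reach, which allows its wrong doors to be more expensive too. Iterating produces $\alpha_H$.

### 1.4 Related work

**Value predictions in RL.** The closest work is [GM22], and (1) is the best previous tradeoff we know of. Gupta et al. [GPZ+22] and Reboul and Halconruy [RH25] reduce regret using value estimates that come with accuracy guarantees. Li and Zhang [LZ26] show that a uniformly accurate reference $Q$-function need not help in linear MDPs. Li et al. [LLRW23] study untrusted $Q$-value advice for competitive ratios, given a robust baseline policy.

**Regret tradeoffs and verification.** For $A$-armed bandits, Lattimore [Lat15] proved that regret $B$ against a favored arm forces regret $\Omega(AK/B)$ against another. When $S\le A^{H-1}$, a deterministic tree turns the last layer of an MDP into a bandit with $SA$ arms, so his argument supports the factor $SA$ in that range. Wagenmaker and Pacchiano [WP23] and Ariu et al. [AWPA25] study the verification of policies, counting samples rather than regret.

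**Techniques.** Our testing problem uses moment matching, as in [LNS99, JN02, WY19]. Clipping optimistic values by $\widetilde Q$ comes from [GM22], and the $(1+1/H)$ treatment of transition error comes from [AOM17]. Our random tolls combine the biased indices of [Lat15] with the idea of precision sampling [AKO11].

## 2 Preliminaries

States lie in disjoint layers $\mathcal S_1,\dots,\mathcal S_H$ of size $S$, followed by a terminal state at which all functions vanish. We assume $S,A\ge2$. Rewards are random, lie in $[0,1]$ and have means $r(x,a)$. We write $Pf(x,a)$ for the mean of $f$ at the next state. Algorithms may be randomized and may use the entire history. Regret is
$$\mathbb E\sum_{k=1}^K\big(V^\star(x_1^k)-\text{total reward of episode }k\big).$$
The MDPs of [GM22] have deterministic rewards. Our hard instances have Bernoulli rewards, which can be stored in the state and paid one step later, after rescaling. This doubles $S$ and adds one layer.

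We consider two models. With a *fixed start*, every episode begins at $x_1$, and we discard the rest of $\mathcal S_1$. With an *adaptive start*, $x_1^k$ is chosen by an adversary who knows the MDP and the past episodes.

For a fixed start, let $\mu(x)$ be the largest probability with which any policy visits $x$, and set
$$\kappa=\sum_x\mu(x).$$
Up to a factor $H$, the quantity $A\kappa$ is the coverability coefficient of [XFB+23]. Uniformly random actions reach $x\in\mathcal S_h$ with probability at least $A^{1-h}\mu(x)$, so $\kappa\le2A^{H-1}$.

We write $\iota=C_0\log(SAHK)$ for a large absolute constant $C_0$, and $[u]_+=\max\{u,0\}$. We abbreviate $\alpha=\alpha_H$, which satisfies
$$(1-\alpha)\big(1-2^{-(H-2)}\big)=\alpha.\tag{2}$$

## 3 The price of robustness: main results

Below, $c_0$ is a sufficiently large absolute constant.

**Theorem 3.1 (Fixed start, lower bound).** Let $H\ge2$ and $\sqrt{SAK}\le R\le K/((H\iota)^{c_0}A)$. Every $R$-robust algorithm for a fixed start has regret $\widetilde\Omega(SA^{\alpha_H}K/R)$ on some instance where $\widetilde Q$ is a distillation, $\mathcal F=\emptyset$ and $\kappa\le2H$.

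**Theorem 3.2 (Adaptive start, lower bound).** Let $H\ge1$ and let $R$ be in the same range. Every $R$-robust algorithm for an adaptive start has regret $\widetilde\Omega(SAK/R)$ on some instance where $\widetilde Q$ is a distillation and $\mathcal F=\emptyset$.

**Theorem 3.3 (Fixed start, upper bound).** Let $H\ge2$ and $\sqrt{SA/K}\le\epsilon\le1$. The polynomial-time algorithm `SpotCheck`$(\epsilon)$, which is given neither $\kappa$ nor $|\mathcal F|$, has the following guarantees.

1. For arbitrary predictions, its regret is $\widetilde O(\epsilon K+S^4A^2)$.
2. For a distillation, its regret is
$$\widetilde O\Big(\sqrt{|\mathcal F|K}+\frac{\min\{SA,\ SA^{\alpha_H}+\kappa A^2\}}{\epsilon}+S^4A^2\Big).$$

**Corollary 3.4.** Suppose that the start is fixed, $H\ge2$, $S\ge A^{H+1}$, $m\in\{0,\dots,SA\}$, and
$$(H\iota)^{c_0}\sqrt{SAK}\le R\le \frac{K}{(H\iota)^{c_0}S^3A^2}.$$
Then $\mathcal C(R,m)=\widetilde\Theta(\sqrt{mK}+SA^{\alpha_H}K/R)$.

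We do not settle the window $A^{H-1}<S<A^{H+1}$, which contains at most two horizons for given $S$ and $A$. We also treat only exact distillations. The lower bounds use predictions that underestimate suboptimal actions, as Definition 1.1 permits. They do not cover an algorithm that need only be fast when $\widetilde Q=Q^\star$.

## 4 Algorithm overview

### 4.1 Two subroutines

Define the *trusted values* by
$$Q^\circ=\min\{\widetilde Q,\ r+PV^\circ\},\qquad V^\circ(x)=\max_aQ^\circ(x,a),$$
and set
$$g(x,a)=V^\circ(x)-r(x,a)-PV^\circ(x,a),\qquad \Xi=V^\star(x_1)-V^\circ(x_1).$$
Backward induction gives $0\le V^\circ\le V^\star$. For a distillation it gives $V^\circ=V^\star$, so that $g\ge0$ and $\Xi=0$. A pair with $g<0$ therefore refutes the advice. By telescoping,
$$\text{expected regret of an episode}=\Xi+\mathbb E\sum_hg(x_h,a_h).\tag{3}$$

Every copy of a subroutine keeps its own data, updated between episodes. If it has $n$ samples of a pair, it forms empirical estimates $\hat r,\hat P$, taken to be zero when $n=0$. It also forms
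$$\omega=\omega(n)=H\sqrt{\iota/\max\{n,1\}},\qquad b=4SH\iota/\max\{n,1\}.$$

**`Trust`** can be called at any state and finishes the episode. It computes
$$\overline Q=\min\{\widetilde Q,\ \hat r+\hat P\overline V+\omega\},\qquad \underline Q=\min\{\widetilde Q,\ [\hat r+\hat P\underline V-\omega]_+\},$$
where $\overline V,\underline V$ are the maxima over actions. It plays greedily for $\overline Q$. Its *width* is $w=\overline V-\underline V$.

**`Walk`** starts at $x_1$. It is given a prize $z(x)\in[0,z_{\max}]$ for stopping at $x$ and a cost $c(x,a)\ge0$ for moving on. It sets $W=z$ on layer $H$, and on earlier layers
$$u=(1+1/H)\hat PW+z_{\max}b,\qquad W(x)=\min\Big\{z_{\max},\ \max\big\{z(x),\ \max_a(u-c)(x,a)\big\}\Big\}.$$
It stops if $W(x)=z(x)$. Otherwise it plays an action maximizing $u-c$.

### 4.2 Algorithm description

`SpotCheck` has three stages. One *main* copy of `Trust` is kept through Stages 2 and 3. Its quantities carry primes.

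**Stage 1: estimate reachability.** For each state $y$, run a fresh `Walk` for $S^3A$ episodes with $z=\mathbf 1_{\{y\}}$, $z_{\max}=1$ and $c=0$, acting arbitrarily after it stops. Let $\hat\mu(y)$ be the average of $W(x_1)$ over these episodes. Set $\hat\kappa=\sum_y\hat\mu(y)$.

**Stage 2: check the advice.** This stage consists of *runs* with $M=2SH,4SH,8SH,\dots$. Each run uses a fresh `Walk` and a fresh copy of `Trust`, called the *scout*. Within a run, $\underline V,\overline V,w$ belong to the scout.

A run has parameters $\theta\ge1$ and $1=s_1\ge\dots\ge s_H=:s$.

- The first run is *tapered* if $A\hat\kappa\le S$. In that case $\theta=1$ and $s_h=A^{-(1-\alpha)(1-2^{-(h-2)})}$ for $h\ge2$.
- In every other case the run is *flat*: $s_h=1$ for all $h$, and $\theta=\max\{1,\sqrt{SA/(M+A\hat\kappa)}\}$.

Set $\beta=200H\theta/s$. At the start of the run, make the following independent random choices.

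*Tolls.* For $x\in\mathcal S_h$ with $h<H$ and each action $a$, draw $\tau(x,a)$ uniformly from $[0,1/p(x)]$, where
$$p(x)=\frac1{\theta\epsilon}\Big(\frac{s_{h+1}^2}{s_h}+100H^2\iota\,\hat\mu(x)\Big).$$

*Audits.* The *scales* are the numbers $8\epsilon,16\epsilon,32\epsilon,\dots$ that are at most $H$. For each state $x$ and scale $t$, the audit $(x,t)$ consists of
$$j(x,t)=\Big\lceil\frac{4A\iota\,\hat\mu(x)\,t}{s\epsilon}\Big\rceil\ \text{ blocks, each with }\ q_t=\Big\lceil\frac{64H^2\iota}{t^2}\Big\rceil\ \text{ slots}.$$
Each block is assigned a uniformly random action and keeps its own samples.

Let $t(x)$ be the largest scale with an unused slot at $x$, or zero if there is none. Let $\bar w=w\,\mathbf 1[w>\epsilon]$. In each episode, `Walk` receives $z_{\max}=\beta H$ and
$$z(x)=\beta\max\{t(x),\bar w(x)\},\qquad c(x,a)=\tau(x,a)+\big[\underline V(x)-(\hat r+\hat P\overline V+\omega)(x,a)\big]_+,$$
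where $\hat r,\hat P,\omega$ are those of `Walk`. Before the episode, apply these tests in order.

1. **Alarm** if some block of an audit $(x,t)$ has $q_t$ samples whose empirical estimates satisfy $\hat r+\hat P\underline V-\overline V(x)>\omega(q_t)$.
2. **Pass** if $W(x_1)\le\epsilon$.
3. **Start the next run** if the scout has played more than $M$ distinct pairs.

If no test applies, run `Walk` until it stops at some $x$. If $\bar w(x)>t(x)$, the scout finishes the episode. Otherwise, if $t(x)>0$, use up the next slot of the audit $(x,t(x))$, and play its block's action unless the block has been dropped. Whenever the scout is not called, the main copy finishes the episode.

A block is *dropped* as soon as its $n$ samples $(r_i,x_i')$ satisfy
$$\sum_{i\le n}\big(\underline V(x)-r_i-\overline V'(x_i')\big)>n\,\omega(n),\tag{4}$$
with each term evaluated when its sample was taken. The slots of a dropped block are still used up one at a time. Consequently, the audits' actions and outcomes never affect where `Walk` goes.

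**Stage 3: commit.** After a pass, the main copy plays all remaining episodes. After an alarm, they are played by a fresh `Trust` with $\widetilde Q$ replaced by the constant $H$.

## 5 Proof overview

Both lower bounds compare two priors. Under the first, the advice is a distillation with no fooling pairs. Under the second, it misses an improvement. Matching moments make the priors hard to distinguish. Lemma 6.1 shows that each key found requires about $A$ doors to be examined. Lemma 6.2 applies this layer by layer to show that a learner with small regret rarely reaches the last layer.

For the upper bound, prizes pay for travel, and tolls limit how accurately the learner studies each route. Lemma 7.3 bounds the cost of a run in terms of these two quantities. Lemma 7.4 shows that, if the advice is bad, a fraction of about $s_h$ of the optimal policy's trajectories can reach layer $h$ through low tolls. These trajectories keep earning prizes until enough audits have finished to raise an alarm.

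## 6 Proofs for the lower bounds

Put $N=S-1$ and $B=A-1$, and let
$$\gamma=20R/K,\qquad d=\lceil\log_2(100S)\rceil,\qquad\zeta=1/(16d^2),\qquad\eta=\gamma/\zeta.$$
Since $R\ge\sqrt{SAK}$, we have $N/\gamma^2\le K/400$. Lemma A.1 supplies distributions $\nu_0$ on $[\zeta,1]$ and $\nu_1$ on $[-\zeta,1]$, with $\nu_1(\{-\zeta\})\ge3/4$.

Each layer has one *sink* and $N$ *regular* states. An action has *loss* $\delta$ if its reward is Bernoulli with mean $1/2-\delta$. Action 1 always has loss zero and leads to the next sink. At a sink, the other actions give reward zero and also lead to the next sink. At a regular state, the other $B$ actions are *doors*. The predictions on layer $h$ are always
$$\widetilde Q(x,1)=(H-h+1)/2,\qquad \widetilde Q(x,a)=0\quad(a\ne1).$$
If all doors have positive loss, this is a distillation with $\mathcal F=\emptyset$, and regret equals expected total loss.

### 6.1 Finding keys

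A layer is *$\Delta$-locked* if it is generated as follows, independently across its regular states and independently of the rest of the instance. A uniformly random door is the key, and its loss is drawn from a fixed distribution on $[-\Delta,\Delta]$. All other doors have loss $\Delta$.

Fix an integer $1\le q\le1/(512\iota\Delta^2)$. A door is *worn* once it has been played $q$ times. Encode its rewards as $y_i\in\{\pm1\}$. For the analysis, we halt the interaction if some door has $|\sum_{i\le j}y_i|>1/(8\Delta)$ for some $j\le q$.

**Lemma 6.1.** For any learner, the following hold.

1. The probability of halting is at most $2NBe^{-\iota}$.
2. Before halting, the likelihoods of an unworn door's rewards under any two losses in $[-\Delta,\Delta]$ differ by a factor of at most 2.
3. The expected number of keys among the first $J$ worn doors is at most $10J/B$. This holds even if the learner is told, whenever a door becomes worn, whether it is a key.

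*Proof.* The partial sums have mean at most $2\Delta q\le1/(16\Delta)$ in absolute value. By Hoeffding's maximal inequality, each door causes a halt with probability at most $2\exp(-1/(512q\Delta^2))\le2e^{-\iota}$. This proves item 1.

The likelihood under loss $\delta$, relative to loss zero, is $\prod_i(1-2\delta y_i)$. We have $|\log(1+u)-u|\le u^2$ for $|u|\le1/2$. So the logarithm of this product has absolute value at most $1/4+4\Delta^2q<(\log2)/2$. This proves item 2.

For item 3, condition on the history when a door has been selected for its $q$th play. The posterior probability that a door is the key is proportional to the likelihood ratio of its rewards, key against non-key, times the indicator that this agrees with the announcements. All unworn doors of the state have the same indicator, and their ratios lie in $[1/2,2]$.

If at least $B/2$ doors of the state are unworn, the selected door is therefore the key with probability at most $8/B$. Such moments contribute at most $8J/B$ keys in expectation. All other moments occur at states with more than $B/2$ of the first $J$ worn doors. There are at most $2J/B$ such states, and each has one key. ∎

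### 6.2 A sequence of locks

Let $\epsilon=\gamma/(4H)$ and $G=\max\{1,B^{1-\alpha}/(1200H)\}$. For $1\le h<H$, set $\Delta_h=\epsilon\,G^{1-2^{-(h-1)}}$. Using (2) for the last inequality,
$$\Delta_1=\epsilon,\qquad\Delta_h^2=G\epsilon\Delta_{h-1},\qquad\Delta_{H-1}\ge\frac{\epsilon B^\alpha}{1200H}.\tag{5}$$

For $i\in\{0,1\}$, define a prior $\mathbb P_i$ on MDPs. The initial state is regular. Before layer $H$, every door leads to a uniformly random regular state of the next layer, so $\kappa\le2H$.

- In layer 1, all doors have loss $\epsilon$.
- Each layer $2\le h<H$ is $\Delta_h$-locked, with keys of loss $\epsilon$.
- In layer $H$, all doors at $x$ have loss $\eta Z_x$, for independent $Z_x\sim\nu_i$.

Let $q_\star=\lfloor1/(16\eta^2)\rfloor$ and $T=\lfloor Nq_\star/2\rfloor$. Set $\Lambda=CH^3\iota^4$ for a large absolute constant $C$, and
$$D=\frac{NB^\alpha}{\Lambda\epsilon}=\widetilde\Omega\Big(\frac{SA^\alpha K}{R}\Big).$$
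The upper bound on $R$ ensures $\Lambda\Delta_h^2\le1$ and $q_\star\ge6\iota$. Since $\eta=64Hd^2\epsilon$, (5) gives
$$\frac{3D}{\Delta_{H-1}}\le\frac{3600HN}{\Lambda\epsilon^2}\le T.\tag{6}$$
Let $X_h$ be the total number of door plays in layer $h$.

**Lemma 6.2.** If the expected regret under $\mathbb P_0$ is at most $D/10$, then $\mathbb P_0(X_{H-1}\le T)\ge0.79$.

*Proof.* By Markov's inequality, the total loss is at most $D$ with probability at least $0.9$. On this event $X_1\le D/\epsilon$. If $G=1$, then $\Delta_{H-1}=\epsilon$, and the claim follows from $X_{H-1}\le X_1$ and (6). Assume now that $G>1$.

Apply Lemma 6.1 to each locked layer, with
$$q_h=\Big\lfloor\frac1{\Lambda\Delta_h^2}\Big\rfloor\ge\frac1{2\Lambda\Delta_h^2},\qquad J_h=4\Lambda D\Delta_h.$$
The total probability of halting is at most $0.01$. Call a state of layer $h$ *open* once its key has become one of the first $J_h$ worn doors of that layer.

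Among the first $3D/\Delta_{h-1}$ arrivals at regular states of layer $h$, let $Y_h$ count those that land on an open state. Each arrival is uniform, independently of the past and of the keys. Lemma 6.1 and (5) give
$$\mathbb EY_h\le\frac{3D}{\Delta_{h-1}}\cdot\frac{10J_h}{NB}=\frac D{\Delta_h}\cdot\frac{120\Lambda DG\epsilon}{NB}=\frac{D}{10H\Delta_h}.$$
Hence, with probability at least $0.79$, there is no halt, the total loss is at most $D$, and $Y_h\le D/\Delta_h$ for every $h$.

On this event we prove $X_h\le3D/\Delta_h$ by induction. The case $h=1$ was noted above. For $h\ge2$, there are three kinds of door plays.

- Plays of non-keys number at most $D/\Delta_h$, by the bound on total loss.
- Plays of keys that are not yet worn number at most $Nq_h\le N/(\Lambda\epsilon\Delta_h)\le D/\Delta_h$.
- The rest are plays of worn keys. Each worn door accounts for $q_h$ plays of the first two kinds, so at most $2D/(\Delta_hq_h)\le J_h$ doors are ever worn. Every play of a worn key thus follows an arrival at an open state. By the inductive hypothesis, there are at most $Y_h\le D/\Delta_h$ such plays.

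This completes the induction, and (6) finishes the proof. ∎

**Proof of Theorem 3.1.** Suppose the expected regret under $\mathbb P_0$ is at most $D/10$. We show that the algorithm is not $R$-robust.

By Lemma A.1, the two priors can be coupled so that the first $q_\star$ door rewards at all regular states of layer $H$ agree, except with probability $N2^{-d}\le0.01$. Use the same keys, other actions' rewards, sequences of arrival states and internal randomness in both experiments.

By a Chernoff bound, the first $T$ arrivals at regular states of layer $H$ visit no state more than $q_\star$ times, except with probability $Ne^{-q_\star/6}\le0.01$. Outside these two exceptional events, the interactions agree until the $(T+1)$st arrival. Lemma 6.2 therefore gives $\mathbb P_1(X_{H-1}\le T)\ge0.77$.

Under $\mathbb P_1$, one policy uses all the keys and then takes a last door exactly when $Z_x=-\zeta$. Thus
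$$\mathbb E_1V^\star(x_1)\ge H/2+3\gamma/4-H\epsilon=H/2+\gamma/2.$$
Negative losses occur only in layer $H$ and are at least $-\gamma$. So the learner's expected total reward is at most $KH/2+\gamma\,\mathbb E_1X_{H-1}$. Since $T\le N/\gamma^2\le K/400$, its expected regret is at least
$$\gamma(K/2-T-0.23K)\ge\gamma K/4>R.$$
An $R$-robust algorithm must therefore have regret above $D/10$ on some MDP in the support of $\mathbb P_0$. ∎

### 6.3 Adaptive initial states

**Proof of Theorem 3.2.** Let every action lead to the next sink. Under $\mathbb P_i$, layer 1 is $\eta$-locked, and the key at $x$ has loss $\eta Z_x$ with $Z_x\sim\nu_i$. Set $q=\lfloor1/(512\iota\eta^2)\rfloor\ge1$. The adversary presents the regular states in order, moving on when the current key becomes worn. After the last one, it presents the sink.

Let $D=NBq\gamma/100=\widetilde\Omega(SAK/R)$, and suppose the expected regret under $\mathbb P_0$ is at most $D/10$. Under $\mathbb P_0$ every door has loss at least $\gamma$. So with probability at least $0.9$, at most $J=NB/100$ doors become worn.

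The adversary's moves reveal only whether worn doors are keys. By Lemma 6.1 and Markov's inequality, the first $J$ worn doors include all $N$ keys with probability at most $0.1$. Let $\mathcal E$ be the event that there is no halt and some key is never worn. Then $\mathbb P_0(\mathcal E)\ge0.79$.

No key is played more than $q$ times, so Lemma A.1 gives $\mathbb P_1(\mathcal E)\ge0.79-N2^{-d}\ge0.78$.

Now work under $\mathbb P_1$. Consider an episode that starts at a regular state $x$ before any halt, and condition on the history and the key positions. By item 2 of Lemma 6.1, $Z_x=-\zeta$ has conditional probability at least $\frac{3/4}{3/4+2/4}=\frac35$. In that case every action except the key incurs regret at least $\gamma$. Keys are played at most $Nq\le K/400$ times in total. The expected regret is therefore at least
$$\gamma\big(0.78\cdot\tfrac35K-K/400\big)>R.$$
So an $R$-robust algorithm has expected regret above $D/10$ under $\mathbb P_0$. ∎

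## 7 Proofs for the upper bound

### 7.1 Bounds for the subroutines

With probability at least $1-1/(HK)$, every subroutine and every block satisfies, at all times and for all pairs,
$$|\hat r+\hat PV^\circ-r-PV^\circ|\le\omega,\tag{7}$$
$$|\hat Pf-Pf|\le\frac{Pf}{2H}+\frac b2\quad\text{for every }[0,1]\text{-valued }f.\tag{8}$$
For the copy of `Trust` used after an alarm, read $V^\star$ for $V^\circ$. Inequality (7) is Hoeffding's inequality. For (8), Bernstein's inequality bounds the error in each transition probability $p$ by $\sqrt{2p\iota/n}+\iota/n\le p/(2H)+2H\iota/n$, and we sum over next states. Both statements are trivial for $n=0$. The union bound is over polynomially many events.

For the analysis, we halt before the first episode at whose start (7) or (8) fails. This changes the regret by at most 1, and lets us assume both inequalities throughout. A pair is played at most once per episode, so $b$ sums to $\widetilde O(S^2A)$ over the steps of any one subroutine.

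Let $\mathcal L=\{(x,a):\widetilde Q(x,a)\ge V^\circ(x)\}$. For a distillation, $|\mathcal L|\le SH+|\mathcal F|$.

**Lemma 7.1.** Consider at most $K$ calls to one copy of `Trust`, at adaptively chosen states.

1. We have $\underline V\le V^\circ\le\overline V$, and the copy plays only pairs in $\mathcal L$.
2. The expected sum of $g$ over its steps is at most $\widetilde O(\sqrt{SAK}+S^2A)$. For a distillation it is at most $\widetilde O(\sqrt{|\mathcal F|K}+S^2A)$.
3. If it always plays at most $M'$ distinct pairs, the expected sum of $[2w-\epsilon]_+$ over the starting states of its calls is $\widetilde O(M'/\epsilon+S^2A)$.

*Proof.* Backward induction and (7) give $\underline Q\le Q^\circ\le\overline Q$. The action $a$ played at $x$ satisfies $\widetilde Q(x,a)\ge\overline V(x)\ge V^\circ(x)$. This proves item 1.

Put $\psi(x)=(\overline Q-\underline Q)(x,a)\in[0,H]$. Then $\psi(x)\ge w(x)$ and $\psi(x)\ge g(x,a)$. By (8),
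$$\psi(x)\le2\omega+\hat P\psi\le2\omega+Hb+(1+1/H)P\psi.$$
Unrolling along the rest of the episode gives
$$\psi(x)\le3\,\mathbb E\sum(2\omega+Hb).\tag{9}$$
Summing over steps and applying Cauchy–Schwarz to the terms $\omega$ proves the first bound in item 2.

For a distillation, use $\psi_0(x)=\overline V(x)-Q^\star(x,a)$ instead. It dominates both $g(x,a)$ and $(\overline V-V^\star)(x)$, so by (7) it satisfies the same recursion. If $(x,a)\notin\mathcal F$, item 1 forces $a=\pi^\star(x)$ and $\overline V(x)=V^\star(x)$, so $\psi_0(x)=0$. Thus (9) holds for $\psi_0$ with $\omega$ counted only on $\mathcal F$. This proves the second bound.

Finally, (9) gives
$$[2w(x)-\epsilon]_+\le\mathbb E\sum\big([12\omega-\epsilon/H]_++6Hb\big).$$
For each pair, $\sum_{n\ge0}[12\omega(n)-\epsilon/H]_+=O(H^3\iota/\epsilon)$. This proves item 3. ∎

**Lemma 7.2.** In each episode of `Walk`, $W(x_1)$ is at least the expected prize minus cost of any randomized policy for moving and stopping. Moreover,
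$$W(x_1)+\mathbb E\sum_{\text{moves}}u\ \le\ 8H\,\mathbb E\Big[\text{prize}+2z_{\max}\sum_{\text{moves}}b\Big].$$

*Proof.* Applying (8) to $W/z_{\max}$ gives
$$PW\le u\le(1+1/H)^2PW+2z_{\max}b.$$
The first claim follows from the left inequality by backward induction.

Let $\phi(x)$ be the expected prize plus $2z_{\max}\sum b$ for a walk started at $x\in\mathcal S_h$. When it stops, $W(x)=z(x)$. When it moves, $W(x)\le u$. Backward induction therefore bounds $W(x)$, and also $u$ for the chosen move, by $(1+1/H)^{2(H-h)}\phi(x)\le8\phi(x)$. Summing over the at most $H$ terms proves the second claim. ∎

In Stage 1, Lemma 7.2 gives $\mu(y)\le\hat\mu(y)\le1$ and $\mathbb E\hat\mu(y)=\widetilde O(\mu(y)+1/S)$. Hence
$$1\le\hat\kappa\le SH,\qquad\mathbb E\hat\kappa=\widetilde O(\kappa).\tag{10}$$

### 7.2 Bounding the cost of a run

Condition on the history before a run, and define
$$\Phi=\frac\theta s\Big(M+\frac{A\hat\kappa}s\Big)+\frac A\theta\Big(1+S\sum_{h=2}^{H-1}\frac{s_{h+1}^2}{s_h}\Big).$$

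**Lemma 7.3.** Over the episodes of a run, the expected sum of $W(x_1)$ is at most $\widetilde O(\Phi/\epsilon+S^2A^2)$. So is the expected sum of $g$ over the moves of `Walk`. The sum of $g$ over audit plays is at most $\widetilde O(\Phi/\epsilon)+\sum w'(x')$, where $x'$ ranges over the successors of those plays.

*Proof.* Prizes collected at audit slots total at most
$$\beta\sum_{x,t}j(x,t)\,q_t\,t=\widetilde O\big(\beta(S+A\hat\kappa/s)/\epsilon\big).\tag{11}$$
The scout plays at most $M+H$ distinct pairs. It is called only where $w>\epsilon$, and there $w\le[2w-\epsilon]_+$. By Lemma 7.1, the prizes at its calls have expected sum $\widetilde O(\beta M/\epsilon+\beta S^2A)$. Since $\beta=\widetilde O(\sqrt A)$, Lemma 7.2 gives
$$\mathbb E\sum_{\text{episodes}}\Big(W(x_1)+\sum_{\text{moves}}u\Big)=\widetilde O(\Phi/\epsilon+S^2A^2).\tag{12}$$

*Moves.* We have $w\le W+\epsilon$ everywhere. At a move, also $c+W(x)\le u$ and $\hat PW\le u$. By (7) and the definition of $c$,
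$$g\le c-\tau+w(x)+\hat Pw+2\omega\le2u+2\epsilon+[2\omega-\tau]_+.$$
Every episode played in the run has $W(x_1)>\epsilon$, so (12) covers the first two terms. For the third, averaging over the toll gives
$$\mathbb E\sum_{n=0}^K[2\omega(n)-\tau(x,a)]_+\le\sum_{n=0}^K2p(x)\,\omega(n)^2=\widetilde O(p(x)).$$
Finally, $\sum_{x,a}p(x)=\widetilde O(\Phi/\epsilon)$.

*Audit plays.* Suppose a block at scale $t$ takes $n+1$ samples. Then (4) did not hold after its first $n$ samples. Also, $w(x)\le t$ whenever it is played. By (7),
$$ng\le2n\,\omega(n)+nt+\sum_{i\le n}w'(x_i').$$
We have $n\omega(n)\le q_tt/8$ and $g\le H\le q_tt$. The block therefore contributes at most $3q_tt+\sum_iw'(x_i')$. Summing as in (11) completes the proof. ∎

### 7.3 Detecting bad advice

**Lemma 7.4.** Suppose $\Xi\ge16H\epsilon$. Except with probability $(4H+2)e^{-\iota}$, the following holds: if a run reaches an episode with $W(x_1)<\Xi$, the alarm is raised at the start of the first such episode.

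*Proof.* **Step 1: locate the violations.** Fix an optimal policy $\pi^\star$, and let $U=\mathbb E_{\pi^\star}\sum_h[-g]_+$. Applying (3) to $\pi^\star$ gives
$$\mathbb E_{\pi^\star}\sum_h[g]_+=U-\Xi,$$
so $U\ge\Xi$. Choose a layer $\ell$ that contributes at least $U/H$ to $U$.

For $x\in\mathcal S_\ell$, let $v(x)$ be the largest scale that is at most $-g(x,\pi^\star(x))$, or zero if there is none. Then $v\ge([-g]_+-8\epsilon)/2$. Extend $v$ to earlier layers by $v(x)=Pv(x,\pi^\star(x))$, and put $v^+=v+\epsilon$. The number $v_1=v(x_1)$ satisfies
$$v_1\ge\tfrac12(U/H-8\epsilon)\ge U/(4H)\ge\epsilon.\tag{13}$$

**Step 2: follow $\pi^\star$ through low tolls.** For $x\in\mathcal S_h$ with $h\le\min\{\ell,H-1\}$, call $x$ *cheap* if
$$\tau(x,\pi^\star(x))\le\theta v^+(x)/s_{h+1}.$$
This has probability $\chi(x)=\min\{1,p(x)\theta v^+(x)/s_{h+1}\}$, which is at least $s_{h+1}/s_h$. We may therefore define
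$$\xi(x)=\mathbf 1[x\text{ is cheap}]\,\frac{s_{h+1}}{s_h\,\chi(x)}\in[0,1].$$
If $\ell=H$, set $\xi=1$ on layer $H$ and $s_{H+1}=s_H$.

Consider the following comparison policy. It follows $\pi^\star$. At each state $x$ up to layer $\ell$, it *survives* with probability $\xi(x)$ and otherwise stops. After surviving layer $\ell$, it tosses a fair coin to decide whether to stop at once or after one more move. If $\ell=H$, it stops at once.

Let $\sigma(x)$ be the probability that it reaches and survives $x$, so that $\sigma\le\mu$. For $f\in\{v,v^+\}$, define
$$\Sigma_0(f)=f(x_1),\qquad\Sigma_h(f)=\frac1{s_{h+1}}\sum_{x\in\mathcal S_h}\sigma(x)f(x).$$
Given the tolls of earlier layers, $\Sigma_h(f)$ is a sum of independent nonnegative terms with total mean $\Sigma_{h-1}(f)$. A term is random only if $\chi(x)<1$, and it is then at most
$$\frac{\mu(x)\,s_{h+1}}{s_h\,p(x)\,\theta}\le\frac{\epsilon}{100H^2\iota}\le\frac{v_1}{100H^2\iota}.$$
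As long as $\Sigma_{h-1}(f)\le3v_1$, Bernstein's inequality gives $|\Sigma_h(f)-\Sigma_{h-1}(f)|\le v_1/(4H)$, except with probability $2e^{-\iota}$. By induction, except with probability $4He^{-\iota}$,
$$\Sigma_\ell(v)\ge\tfrac34v_1\qquad\text{and}\qquad\Sigma_h(v^+)\le3v_1\ \text{ for all }h\le\ell.\tag{14}$$
Assume (14) from now on.

By (7) and Lemma 7.1, $c\le\tau+[g]_+$. The comparison policy pays expected tolls of at most $\theta\Sigma_h(v^+)$ in layer $h$. In every episode, its expected cost is therefore at most
$$U+3H\theta v_1\le7H\theta v_1.$$

**Step 3: a small value of $W$ requires many finished audits.** Call $x\in\mathcal S_\ell$ *ready* if $v(x)>0$, all slots of the audit $(x,v(x))$ are used, and
$$w(x)+Pw(x,\pi^\star(x))\le v(x)/2.$$
Every $x\in\mathcal S_\ell$ that is not ready satisfies $z(x)+Pz(x,\pi^\star(x))\ge\beta v(x)/4$. This is immediate if $v(x)=0$ or the audit is unfinished. Otherwise $\bar w(x)+P\bar w>v(x)/2-2\epsilon\ge v(x)/4$, since $v(x)\ge8\epsilon$.

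Suppose that $\sum_{x\text{ ready}}\mu(x)v(x)\le s\epsilon/4$. The comparison policy's expected prize is then at least
$$\frac\beta8\Big(\frac34sv_1-\frac{s\epsilon}4\Big)\ge\frac{\beta sv_1}{16}\ge12H\theta v_1.$$
Lemma 7.2 and (13) give $W(x_1)\ge5Hv_1\ge\Xi$.

Thus $W(x_1)<\Xi$ implies $\sum_{x\text{ ready}}\mu(x)v(x)>s\epsilon/4$. Since $\hat\mu\ge\mu$, this in turn implies
$$\sum_{x\text{ ready}}j(x,v(x))\ge A\iota.\tag{15}$$

**Step 4: one of these blocks raises the alarm.** Draw independent sequences of samples in advance for every subroutine and every block. Ignore alarms and halting for the moment. Then `Walk`, the scout and the slot counters evolve independently of all the blocks' actions and samples. Condition on their evolution up to the first episode with $W(x_1)<\Xi$. This fixes $w$ and the set of ready states.

Each block counted in (15) has the action $\pi^\star(x)$ independently with probability $1/A$. So one of them does, except with probability $e^{-\iota}$. Take the first such block, and write $t=v(x)$. Its samples are independent of $w$. By Hoeffding's inequality, $\hat Pw\le Pw+\omega(q_t)$, except with probability $e^{-\iota}$.

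Suppose the actual run reaches this episode. The block has $g\le-t<0$, so the left side of (4) is always at most $n(g+\omega(n))<n\omega(n)$. Hence it was never dropped and has all $q_t$ samples. Since $\omega(q_t)\le t/8$,
$$\hat r+\hat P\underline V-\overline V(x)\ \ge\ -g-2\omega(q_t)-Pw-w(x)\ \ge\ t/4\ >\ \omega(q_t).$$
The alarm is raised. ∎

## 8 Proofs of the remaining main results

**Proof of Theorem 3.3.** A run with $M\ge SAH$ has no successor. So there are $O(\log A)$ runs, and always $M\le2SAH$.

In a tapered run, (2) gives $s=A^{-\alpha}$, and $s_{h+1}^2/s_h=A^{\alpha-1}$ for $2\le h<H$. Hence $\Phi=\widetilde O(SA^\alpha+\hat\kappa A^2)$. In a flat run, $\Phi=\widetilde O(\sqrt{SA(M+A\hat\kappa)})$. Tapered runs require $A\hat\kappa\le S$, so in both cases
$$\Phi=\widetilde O(SA).\tag{16}$$

For a distillation, every run also satisfies
$$\Phi=\widetilde O\big(SA^\alpha+\hat\kappa A^2+\sqrt{SA|\mathcal F|}\big).\tag{17}$$
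We have just checked this for a tapered run. If the first run is flat, then $SA<\hat\kappa A^2$ and (16) applies. A later run occurs only if $SH+|\mathcal F|\ge|\mathcal L|>M/2\ge2SH$, which gives $M\le4|\mathcal F|$. Then (17) follows from $A\sqrt{S\hat\kappa}\le S+\hat\kappa A^2$.

Stage 1 incurs regret $\widetilde O(S^4A)$. By Lemma 7.1, the episodes after an alarm incur regret $\widetilde O(\sqrt{SAK}+S^2A)$. For the remaining episodes we use (3).

Item 2 of Lemma 7.1 bounds the sum of $g$ over the steps of the scouts and the main copy. Lemma 7.3 bounds it over all other steps, apart from the term $\sum w'(x')$. By item 3 of Lemma 7.1,
$$\mathbb E\sum w'(x')\le\epsilon\,\mathbb E[\text{number of Stage 2 episodes}]+\widetilde O(|\mathcal L|/\epsilon+S^2A).$$
The first term is at most $\mathbb E\sum W(x_1)$, which Lemma 7.3 also bounds.

*Distillations.* Here $\Xi=0$. There is no alarm, since (7) bounds the alarm statistic by $-g+\omega\le\omega$. The assumption $\epsilon\ge\sqrt{SA/K}$ gives
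$$\sqrt{SA|\mathcal F|}/\epsilon\le\sqrt{|\mathcal F|K},\qquad|\mathcal L|/\epsilon=\widetilde O\big(S/\epsilon+\sqrt{|\mathcal F|K}\big).$$
Combining these bounds with (10), (16) and (17) proves item 2.

*Arbitrary predictions.* Both $SA/\epsilon$ and $\sqrt{SAK}$ are at most $\epsilon K$. By (16), the expected sum of $g$ is therefore at most $\widetilde O(\epsilon K+S^2A^2)$.

It remains to sum $\Xi$. If $\Xi<16H\epsilon$, its total is at most $16H\epsilon K$. Otherwise, apply Lemma 7.4 to each run. Outside an event that contributes $O(1)$ to the regret, no run passes, and every episode played in Stage 2 has $W(x_1)\ge\Xi$. The expected total is then at most $\mathbb E\sum W(x_1)+O(1)=\widetilde O(SA/\epsilon+S^2A^2)$. This proves item 1. ∎

**Proof of Corollary 3.4.** For the upper bound, apply Theorem 3.3 with $\epsilon$ equal to $R/K$ divided by a suitable fixed power of $H\iota$. We have $\kappa A^2\le2A^{H+1}\le2S$. The range of $R$ gives $(H\iota)^{c_0}S^4A^2\le SK/R\le R$, so the additive terms are absorbed.

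Theorem 3.1 gives the lower bound $\widetilde\Omega(SA^{\alpha_H}K/R)$. The term $\Omega(\sqrt{mK})$ follows from standard bandit bounds, as we now check. In both constructions below, the remaining states behave as sinks, and the remaining actions have reward and prediction zero.

For $m\ge3$, put $A'=\min\{A,m-1\}$ and $S'=\lfloor(m-1)/A'\rfloor$. Let every action at $x_1$ lead to a uniformly random one of $S'$ independent $A'$-armed bandits, and give action 1 loss zero. Predict $H$ for this action and for all the arms, so that $|\mathcal F|\le m$. There is a prior on Bernoulli bandits that forces expected regret $\Omega(\sqrt{A'n})$ in $n\ge A'$ rounds [ACFS02, Theorem 5.1]. Each bandit is visited $\Omega(K/S')$ times with constant probability, independently of the learner. The total regret is $\Omega(\sqrt{S'A'K})=\Omega(\sqrt{mK})$.

For $m\in\{1,2\}$, give $x_1$ one correctly predicted action of loss zero and one action of loss $\pm1/(10\sqrt K)$, predicted as $H$. Then $|\mathcal F|=1$ for either sign. By Pinsker's inequality, the two interactions have total variation distance at most $1/2$. So one of them has regret $\Omega(\sqrt K)$. ∎

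## Appendix A: Miscellaneous lemmas

The following is an explicit form of a standard moment-matching construction; compare [JN02, WY19].

**Lemma A.1.** Let $d\ge1$ and $\zeta=1/(16d^2)$. There are distributions $\nu_0$ on $[\zeta,1]$ and $\nu_1$ on $[-\zeta,1]$, with $\nu_1(\{-\zeta\})\ge3/4$, that have the following property. Draw $Z\sim\nu_i$, and then draw $q\ge1$ independent Bernoulli variables with mean $1/2-\eta Z$. If $q\eta^2\le1/16$, the laws of the resulting sequence for $i=0$ and $i=1$ have total variation distance at most $2^{-d}$.

*Proof.* Let $z_j=\zeta+(1-\cos(j\pi/d))/4$ for $0\le j\le d$. Lagrange interpolation gives coefficients $\lambda_j$ such that
$$f(-\zeta)=\sum_j\lambda_jf(z_j)$$
for every polynomial $f$ of degree at most $d$. They sum to 1. Since $-\zeta<z_0<\dots<z_d$, the sign of $\lambda_j$ is $(-1)^j$.

Take $f(z)=T_d(1-4(z-\zeta))$, where $T_d$ is the Chebyshev polynomial. Then $f(z_j)=(-1)^j$, so
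$$\sum_j|\lambda_j|=T_d\big(1+1/(2d^2)\big)\le T_d(\cosh(1/d))=\cosh1<5/3.$$
The measures $\sum_{j\text{ even}}\lambda_j\delta_{z_j}$ and $\delta_{-\zeta}+\sum_{j\text{ odd}}|\lambda_j|\delta_{z_j}$ therefore have the same moments up to degree $d$, and the same total mass, which is at most $4/3$. Normalize them to obtain $\nu_0$ and $\nu_1$.

Relative to the uniform measure on $\{\pm1\}^q$, the two laws have densities $\mathbb E_{\nu_i}\prod_k(1-2\eta Zy_k)$. Expand the products. Terms of degree at most $d$ agree, and distinct monomials are orthonormal. So the squared $L^2$ distance between the densities is at most
$$4\sum_{j>d}\binom qj(2\eta)^{2j}\le4\sum_{j>d}4^{-j}\le4\cdot4^{-d}.$$
Total variation distance is at most half the $L^2$ distance. ∎

## References

- [ACFS02] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
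- [AKO11] A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS 2011.
- [AOM17] M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML 2017.
- [AWPA25] K. Ariu, P.-A. Wang, A. Proutiere, K. Abe. Policy testing in Markov decision processes. arXiv:2505.15342.
- [GM22] N. Golowich, A. Moitra. Can Q-learning be improved with advice? COLT 2022; arXiv:2110.13052.
- [GPZ+22] A. Gupta, A. Pacchiano, Y. Zhai, S. Kakade, S. Levine. Unpacking reward shaping. NeurIPS 2022.
- [JN02] A. Juditsky, A. Nemirovski. On nonparametric tests of positivity/monotonicity/convexity. *Ann. Statist.*, 2002.
- [Lat15] T. Lattimore. The Pareto regret frontier for bandits. NeurIPS 2015; arXiv:1511.00048.
- [LLRW23] T. Li, Y. Lin, S. Ren, A. Wierman. Beyond black-box advice: learning-augmented algorithms for MDPs with Q-value predictions. NeurIPS 2023.
- [LNS99] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
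- [LZ26] S. Li, W. Zhang. Provably efficient offline-to-online value adaptation with general function approximation. arXiv:2604.13966.
- [PSK18] M. Purohit, Z. Svitkina, R. Kumar. Improving online algorithms via ML predictions. NeurIPS 2018.
- [RH25] S. Reboul, H. Halconruy. How much is offline data worth online? Learning value envelopes to shape exploration. arXiv:2510.19528.
- [WP23] A. Wagenmaker, A. Pacchiano. Leveraging offline data in online reinforcement learning. ICML 2023; arXiv:2211.04974.
- [WY19] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.
- [WZ20] A. Wei, F. Zhang. Optimal robustness-consistency trade-offs for learning-augmented online algorithms. NeurIPS 2020.
- [XFB+23] T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR 2023.
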